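\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof: }}{\mbox{\,$\blacksquare$}\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\mc}{\operatorname{mc}}
\allowdisplaybreaks

\begin{document}

\title{\LARGE \bf Age Fluctuations and the Wait for Fresh Information\\ in Arbitrary Networks with Renewal Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how often a user receives fresh information in a cache-enabled network of arbitrary topology, where links forward packets according to independent stationary renewal processes and each node keeps its freshest packet. We compare the waiting time $G$ from a typical instant to the next fresh update with the fluctuations of the age of information $Z$. On every finite network, we prove that $\frac{(1-\rho)^3}{108}\Var[Z]\leq\E[G^2]\leq4\Var[Z]$, with similar bounds for all moments of order $p\geq1$. Here $\rho$ is the largest of certain single-link correlation coefficients, which do not depend on the topology or on the link rates. The coefficient is zero for a Poisson link. It is below one whenever the inter-update time $Y$ has a density, a finite mean and $\E[Y|Y>x]=O(x)$. For constant intervals, no such lower bound holds. The result also bounds, from both sides, the number of source versions that the user skips. For Poisson links, we further determine the rate of fresh updates that meet a deadline, within a factor of two for deadlines up to the median age, and we show that the age forgets its past on the time scale of its standard deviation.
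\end{abstract}

\section{Introduction}

We consider a source that generates numbered versions of a file, and a user that tracks it through a directed network of caches. The network may have cycles and many paths to the user. Each link carries packets at the points of its own renewal process, and a node that receives a packet keeps the fresher of its two copies. Packets can therefore be overwritten or overtaken on the way. Version age measures how far the user lags behind the source, but it does not say how the user advances. A user that lags by a thousand versions may see every one of them, or may stand still for a long time and then jump over hundreds. We ask which of these happens.

Most earlier work describes the age at a single instant. For Poisson links, its mean and higher moments obey recursions over subsets of nodes \cite{Yates21,Elmagid23,MU25}, and its distribution is that of a first passage percolation time \cite{MM24}. For renewal links, \cite{Yates20} finds the stationary age on a line. Kaswan and Ulukus \cite{KU23}, whose work is our starting point, show that the expected version age on a tree is a sum of link contributions; see also \cite{KU25}. Closest to our question are \cite{SU26}, which bounds both the version age and the time between successful updates on rings with renewal links, and \cite{MYCS26}, which proposes the spacing of delivered timestamps as a metric for status update systems. We are not aware of a result that determines the order of the wait for fresh information on general networks.

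This wait depends on the joint distribution of the ages at two instants. When we trace both ages back to the source, each link is inspected at two random times, and the two recurrence times that we read are dependent. Dependence of this kind is the obstacle to general networks pointed out in \cite{KU23}. A single age can be computed by inspecting each link only once, but a pair of ages cannot. Moreover, the two tracings meet the links in different random orders.

One direction of the comparison is easy. The age $Z$ grows at unit rate between fresh updates, so long waits force large fluctuations. The converse is false for general update systems. A heavily loaded first-come first-served queue delivers a dense stream of packets while its delay wanders over a wide range. It is also false for a line of $n$ caches that all update once per unit time with independent phases. There, a fresh packet arrives in every period, although $\Var[Z]=n/12$.

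In this paper, we prove the converse for renewal networks under a condition on the individual links. The main step, Theorem~\ref{thm:coupling}, shows that a later fresh update cannot bring the age below a new sample from the stationary age distribution. The correlation of this sample with the whole past is at most the largest single-link coefficient $\rho$, however large the network is. To prove this, we treat a link that is inspected twice as a no-signaling box, and we use the monotonicity of maximal correlation found by Beigi and Gohari \cite{BG15} in their study of non-local correlations. The comparison is similar in spirit to Chatterjee's relation between variance and sensitivity to resampling \cite{Chatterjee14}, with the passage of time in place of resampling.

We show in Theorem~\ref{thm:main} that, if $\rho<1$, each moment of order $p\geq1$ of the wait is comparable to the same moment of the deviation of the age from its median. The constants depend only on $\rho$ and $p$. Lemma~\ref{lem:link} verifies the condition for the usual continuous distributions with finite mean. Thus, in these networks, the mean age tells how many versions the user lags, and the spread of the age tells how many it skips (Corollary~\ref{cor:skip}). These results concern the wait seen from a typical instant. We obtain bounds on the number of fresh updates per unit time only for Poisson links (Theorem~\ref{thm:poisson}).

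\section{Model and Notations}

The network is a finite directed graph with source $0$ and a user $j\neq0$ that is reachable from $0$. We discard nodes that lie on no walk from $0$ to $j$. Link $e=(u,v)$ instantly sends the packet of $u$ to $v$ at the points of a renewal process $N^e$, whose inter-update time $Y^e$ is positive and has finite mean. The source generates versions according to a renewal process $N^{(0,0)}$ of rate $\lambda_s$. We work in steady state, i.e., all these processes are stationary on $\mathbb{R}$, and they are mutually independent. The backward and forward recurrence times of $N^e$ are $A^e(t)$ and $B^e(t)$. Both have the equilibrium distribution $\pi^e$, with density $\PP(Y^e>a)/\E[Y^e]$.

A \emph{route} is a walk $e_1,\ldots,e_k$ from $0$ to $j$ together with times $t_1\leq\cdots\leq t_k$, where $t_i$ is a point of $N^{e_i}$. The timestamp and the age of the user are
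\begin{align}
U(t)&=\max\{t_1:\text{routes with }t_k\leq t\},\\
Z(t)&=t-U(t).
\end{align}
The user holds the version that was current at time $U(t)$, so its version age $X(t)$ is the number of source renewals in $(U(t),t]$. We write $Z=Z(0)$, $X=X(0)$ and $S(a)=\PP(Z>a)$. By independence, $\E[X]=\lambda_s\E[Z]$.

The function $U$ is a right-continuous, non-decreasing step function. We call its jumps \emph{fresh updates}. They bring a newer timestamp, whether or not the source has changed in between. Let $G$ be the time from $0$ to the next fresh update, and let $H$ be the time since the last one. Mark each fresh update with the age $D$ just after it and the time $L$ until the following one. Let $\nu(C)$ be the expected number of fresh updates per unit time with $(D,L)\in C$. The Palm inversion formula \cite{BB03} states that the marks of the last fresh update before $0$ satisfy
\begin{align}\label{eq:palm}
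\E[\phi(H,D,L)]=\int\!\!\int_0^{l}\phi(h,z,l)\,dh\,\nu(dz,dl)
\end{align}
for all $\phi\geq0$. Thus $Z=D+H$ and $G=L-H$, where $H$ is uniform on $[0,L]$ given $(D,L)$. In particular, $G$ and $H$ have the same distribution, and $Z$ has the density
\begin{align}\label{eq:density}
f_Z(a)=\nu\{D\leq a<D+L\}.
\end{align}

The maximal correlation $\mc(\xi,\zeta)$ is the supremum of the correlation between a square integrable function of $\xi$ and one of $\zeta$, and is zero if either variable is constant. It vanishes exactly when $\xi$ and $\zeta$ are independent. It satisfies $\mc(\xi',\zeta')\leq\mc(\xi,\zeta)$ for a Markov chain $\xi'-\xi-\zeta-\zeta'$. Its square is the supremum of $\Var[\E[\psi(\zeta)|\xi]]/\Var[\psi(\zeta)]$. Hence $\mc(\xi,\zeta)^2\leq1-1/C$ whenever
\begin{align}\label{eq:criterion}
\Var[\psi(\zeta)]\leq C\,\E\big[\Var[\psi(\zeta)|\xi]\big]\quad\text{for all }\psi.
\end{align}
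We define
\begin{align}\label{eq:rho}
\rho^e=\sup_{\delta>0}\,\mc\big(A^e(0),\min\{A^e(\delta),\delta\}\big)
\end{align}
and $\rho=\max_e\rho^e$. The coefficient $\rho^e$ measures how well the past of a link predicts its last renewal in $(0,\delta]$. It is $0$ for a Poisson link and $1$ for constant intervals, and it does not change when $Y^e$ is multiplied by a constant.

\section{Fresh Updates in Networks with Arbitrary Structure}

\subsection{One-Hop Network}

We begin with a single link, and drop the superscript $e$ from its variables.

\begin{lemma}\label{lem:link}
Let $Y$ have a density and a finite mean. If $Y$ is bounded, or if $\E[Y|Y>x]=O(x)$ as $x\to\infty$, then $\rho^e<1$.
\end{lemma}

\begin{Proof}
Write $A=A(0)$, $B=B(0)$, $\zeta=\min\{A(\delta),\delta\}$ and $\bar F(x)=\PP(Y>x)$. Let $M\leq\infty$ be the essential supremum of $Y$. The pair $(A,B)$ has density $f_Y(a+b)/\E[Y]$.

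\emph{Step 1.} We show that $\mc(A,\min\{B,T\})<1$ for each finite $T$. Let $\psi$ be square integrable and constant on $[T,\infty)$. Put $\phi(A)=\E[\psi(B)|A]$ and $\mathcal{E}=\E[(\psi(B)-\phi(A))^2]$. The constants $C$ below do not depend on $\psi$.

For $b<M$, the distribution $P_b$ of $A$ given $B=b$ has density $f_Y(a+b)/\bar F(b)$, so it is continuous in $b$ in total variation. Let $g(b)=\int(\psi(b)-\phi)^2dP_b$, so that $\int g\,d\pi=\mathcal{E}$. If $P_b$ and $P_{b'}$ are within distance $1/2$, integrating over their common part gives
\begin{align}\label{eq:overlap}
(\psi(b)-\psi(b'))^2\leq4g(b)+4g(b').
\end{align}
For $T'<M$, divide $[0,T']$ into finitely many intervals such that (\ref{eq:overlap}) holds whenever $b$ and $b'$ lie in the same or in adjacent intervals. Integrating (\ref{eq:overlap}) bounds the variance of $\psi$ on each interval, and the squared difference of its means on adjacent intervals, by $C\mathcal{E}$. Hence, for some number $c$,
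\begin{align}\label{eq:compact}
\E[(\psi(B)-c)^2;B\leq T']\leq C\mathcal{E}.
\end{align}
If $M=\infty$, take $T'=T+1$. Then (\ref{eq:compact}) also controls the value of $\psi$ on $[T,\infty)$, and (\ref{eq:criterion}) follows. If $M<\infty$, take $T'=M-\epsilon$, with $\epsilon$ so small that $\bar F(M-\epsilon)\leq\bar F(\epsilon)/2$. Then $B>T'$ implies $A<\epsilon$, and $\PP(B\leq T'|A=a)\geq1/2$ for $a<\epsilon$. Therefore,
\begin{align}
\E[(\psi(B)&-c)^2;B>T']\nonumber\\
&\leq2\mathcal{E}+2\E[(\phi(A)-c)^2;A<\epsilon]\nonumber\\
&\leq2\mathcal{E}+4\E[(\phi(A)-c)^2;B\leq T']\nonumber\\
&\leq(10+8C)\mathcal{E},
\end{align}
and again (\ref{eq:criterion}) follows.

For $\delta<T$, the variable $\zeta$ is a function of $\min\{B,T\}$ and of later inter-update times, which are independent of $(A,B)$. So $\mc(A,\zeta)\leq\mc(A,\min\{B,T\})$. If $M<\infty$, this holds for all $\delta$ once $T>M$, and we are done. It remains to treat $M=\infty$ and large $\delta$.

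\emph{Step 2.} Choose $\kappa\geq1$ with $\E[Y|Y>x]\leq\kappa x$ for large $x$. Let $\epsilon=1/(4\kappa)$ and $\mathcal{A}=\{A\leq\epsilon\delta\}$. We claim that there are $c_1,c_2>0$ such that, for all large $\delta$:

(i) $\PP(\mathcal{A}|\zeta)\geq c_1$;

(ii) given $A=a\leq\epsilon\delta$, the distribution of $\zeta$ is at least $c_2$ times Lebesgue measure on $[0,1]$.

For (i), note that the hazard rate of $\pi$ at a large $x$ is $1/\E[Y-x|Y>x]\geq1/(\kappa x)$. Since $\{\zeta=\delta\}=\{B>\delta\}$,
\begin{align}
\PP(\mathcal{A}^c|\zeta=\delta)=\frac{\pi((1+\epsilon)\delta,\infty)}{\pi(\delta,\infty)}\leq(1+\epsilon)^{-1/\kappa}.
\end{align}
Given $\zeta=z<\delta$, the points before $\delta-z$, read backwards, form an ordinary renewal process, and $A$ is its forward recurrence time at $\delta-z$. These recurrence times are tight over bounded time intervals and converge in distribution at infinity. They thus form a tight family, which proves (i).

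For (ii), Markov's inequality gives
\begin{align}
\PP(B>\delta/2|A=a)\leq\PP(Y>\delta/2|Y>\epsilon\delta)\leq1/2.
\end{align}
Given also $B=b\leq\delta/2$, the variable $\zeta$ is the backward recurrence time of an ordinary renewal process at time $\delta-b\geq\delta/2$. By Stone's decomposition \cite[Ch.~VII]{Asmussen03}, the renewal measure dominates a measure whose density tends to $1/\E[Y]$. So (ii) holds with $c_2=\bar F(1)/(4\E[Y])$.

Now let $\bar\psi=\int_0^1\psi(z)dz$. By (ii) and Jensen's inequality, $\Var[\psi(\zeta)|A]\geq c_2(\E[\psi(\zeta)|A]-\bar\psi)^2$ on $\mathcal{A}$. With (i),
\begin{align}
c_1\Var[\psi(\zeta)]&\leq\E[(\psi(\zeta)-\bar\psi)^2;\mathcal{A}]\nonumber\\
&\leq(1+1/c_2)\,\E\big[\Var[\psi(\zeta)|A]\big].
\end{align}
This is (\ref{eq:criterion}), with a constant that does not depend on $\delta$.
\end{Proof}

Lemma~\ref{lem:link} covers the uniform, Beta, Gamma, chi-square, Rayleigh, Weibull and lognormal distributions, and Pareto distributions with finite mean. If all links use rescaled copies of a fixed finite list of such distributions, then $\rho$ is bounded away from $1$, uniformly over topologies and link rates.

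\subsection{Two Explorations of the Same Links}

Next, we show that correlation does not accumulate when many links are inspected twice. Take a set of $n$ indices. For each index $e$, let $\Gamma_e(\cdot|\alpha,\beta)$ be a joint distribution for a pair $(x_e,y_e)$ of outputs in standard Borel spaces, measurable in two real inputs $\alpha$ and $\beta$. An \emph{exploration} is a measurable rule that, at each of $n$ steps, uses its own earlier outputs to select an index that it has not used and an input for that index.

\begin{lemma}\label{lem:wiring}
Suppose that the marginals $\mu^e$ and $\pi^e$ of $\Gamma_e(\cdot|\alpha,\beta)$ do not depend on $(\alpha,\beta)$, and that its maximal correlation is always at most $\rho$. Run a first exploration with inputs $\alpha_e$, drawing each output $x_e$ afresh from $\mu^e$. Then run a second exploration with inputs $\beta_e$, drawing each output $y_e$ afresh from $\Gamma_e(\cdot|\alpha_e,\beta_e)$ conditioned on $x_e$. Then $x=(x_e)$ and $y=(y_e)$ have the product distributions $\bigotimes_e\mu^e$ and $\bigotimes_e\pi^e$, and $\mc(x,y)\leq\rho$.
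\end{lemma}

For finite alphabets, Lemma~\ref{lem:wiring} is due to Beigi and Gohari \cite{BG15}, and it extends the tensorization theorem of Witsenhausen \cite{Wits75}. We need general alphabets, so we include a proof. The idea of passing through the variance inequality (\ref{eq:ribbon}) is from \cite{BG15}.

\begin{Proof}
The steps of the two explorations can be interleaved in any fixed order, as follows. The exploration that reaches $e$ first draws from its marginal, and the other draws from the conditional distribution under $\Gamma_e(\cdot|\alpha_e,\beta_e)$.

Consider two consecutive steps, one from each exploration. Their indices and inputs are determined by the earlier steps. If the indices agree, both orders of these two steps give the pair of outputs the distribution $\Gamma_e(\cdot|\alpha_e,\beta_e)$. If they differ, the distribution of each output is determined by the earlier steps, and both orders give the product of these two distributions. Later steps do not depend on which order was used. Hence all interleavings give the same distribution of $(x,y)$. An exploration that runs entirely first can be viewed as reading a vector of independent outputs sampled in advance. This gives both product distributions.

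Let $\F_{ik}$ be generated by the first $i$ steps of the first exploration and the first $k$ steps of the second. Let $O_{ik}\in\F_{i-1,k-1}$ be the event that step $i$ of the first and step $k$ of the second use different indices. Choose an interleaving in which these two steps are consecutive. It shows that, given $\F_{i-1,k-1}$, their outputs are independent on $O_{ik}$ and have maximal correlation at most $\rho$ on $O_{ik}^c$.

For a square integrable $\phi(x,y)$, put $\phi_{ik}=\E[\phi|\F_{ik}]$ and
\begin{align}
a_{ik}&=\phi_{ik}-\phi_{i-1,k},\qquad b_{ik}=\phi_{ik}-\phi_{i,k-1},\nonumber\\
c_{ik}&=\phi_{ik}-\phi_{i-1,k-1},\nonumber\\
q_{ik}&=\E[c_{ik}^2-a_{i,k-1}^2-b_{i-1,k}^2\,|\,\F_{i-1,k-1}].
\end{align}
Martingale increments are orthogonal, so
\begin{align}\label{eq:q}
q_{ik}&=\E[a_{ik}^2-a_{i,k-1}^2\,|\,\F_{i-1,k-1}]\nonumber\\
&=\E[b_{ik}^2-b_{i-1,k}^2\,|\,\F_{i-1,k-1}].
\end{align}
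Given $\F_{i-1,k-1}$, the variables $a=a_{i,k-1}$ and $b=b_{i-1,k}$ are the projections of $c=c_{ik}$ on the centered functions of the two new outputs. If these outputs have maximal correlation at most $r$, then in the conditional $L^2$ space,
\begin{align}
\|a\|^2+\|b\|^2&=\langle c,a+b\rangle\nonumber\\
&\leq\|c\|\sqrt{(1+r)(\|a\|^2+\|b\|^2)}.
\end{align}
Therefore $q_{ik}\geq0$ on $O_{ik}$. With $\theta=\rho/(1+\rho)\leq1/2$, we also get, on $O_{ik}^c$,
\begin{align}\label{eq:diag}
q_{ik}\geq-\theta\,\E[a_{i,k-1}^2+b_{i-1,k}^2\,|\,\F_{i-1,k-1}].
\end{align}

Let $V_1=\Var[\E[\phi|x]]=\sum_i\E[a_{i0}^2]$, let $V_2=\Var[\E[\phi|y]]$, and let $R=\sum_{i,k}\E[q_{ik};O_{ik}]\geq0$. For each $i$, there is exactly one $k=\tau_i$ at which $O_{ik}$ fails. The event $\{\tau_i>k\}$ belongs to $\F_{i-1,k-1}$ and is contained in $O_{ik}$. By (\ref{eq:q}),
\begin{align}
\E[a_{i,\tau_i-1}^2]=\E[a_{i0}^2]+\sum_k\E[q_{ik};\tau_i>k].
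\end{align}
Summing over $i$ gives $\sum_{i,k}\E[a_{i,k-1}^2;O_{ik}^c]\leq V_1+R$. In the same way, $\sum_{i,k}\E[b_{i-1,k}^2;O_{ik}^c]\leq V_2+R$. Telescoping (\ref{eq:q}) and then using (\ref{eq:diag}), we obtain
\begin{align}
\Var[\phi]-V_1-V_2&=\sum_{i,k}\E[q_{ik}]\nonumber\\
&\geq R-\theta(V_1+V_2+2R).
\end{align}
Since $\theta\leq1/2$, this implies
\begin{align}\label{eq:ribbon}
V_1+V_2\leq(1+\rho)\Var[\phi].
\end{align}
Finally, let $f(x)$ and $g(y)$ have unit variances and correlation $\gamma\geq0$, and take $\phi=f+g$. Then $\Var[\phi]=2(1+\gamma)$, and $V_1,V_2\geq(1+\gamma)^2$ by the Cauchy--Schwarz inequality. Thus (\ref{eq:ribbon}) gives $\gamma\leq\rho$.
\end{Proof}

\subsection{Multi-Hop Network}

We now return to an arbitrary network. Let $\mathcal{P}=(Z(t))_{t\leq0}$ denote the past of the age process.

\begin{theorem}\label{thm:coupling}
For every $s>0$ there is, on an extended probability space, a random variable $\tilde Z$ with the distribution of $Z$ such that $\mc(\mathcal{P},\tilde Z)\leq\rho$ and, almost surely,
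\begin{align}\label{eq:coupling}
Z(s)\geq\min\{Z(0)+s,\;\tilde Z\}.
\end{align}
In particular, $\tilde Z\geq Z(0)+s$ implies $G>s$.
\end{theorem}

\begin{Proof}
Call a real function $h$ on the nodes a \emph{barrier for time $t$} if $h(j)\geq t$ and, for every link $e=(u,v)$,
\begin{align}\label{eq:barrier}
h(v)-A^e(h(v))\leq h(u).
\end{align}
By backward induction along a route with $t_k\leq t$, the route uses each of its links $(u,v)$ no later than $\min\{h(u),h(v)\}$. In particular, $U(t)\leq h(0)$.

Both explorations run Dijkstra's algorithm for distances to $j$, with ties broken in a fixed order. When a node $v$ is settled, its distance is known, and the weights of the links entering $v$ are requested one at a time. Each link is requested exactly once.

\emph{First exploration.} Let $d_1$ denote the distances, and let $h_1=-d_1$. For $e=(u,v)$, the input is $\alpha_e=h_1(v)$. Let $\hat N^e$ be $N^e$ with its time origin moved to $\alpha_e$. The output $x_e$ is the restriction of $\hat N^e$ to $(-\infty,0]$. The weight is $w_e=A^e(\alpha_e)$, which is a function of $x_e$.

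The next link and its input are determined by the processes on the links already requested. Given these processes, the process on the next link still has its original distribution, and by stationarity so does its shift. Hence the $\hat N^e$ are independent, with the distributions of the $N^e$. In particular, $(w_e)$ has distribution $\bigotimes_e\pi^e$.

The inequality $d_1(u)\leq w_e+d_1(v)$ says that $h_1$ is a barrier for time $0$. Along a shortest path from $0$ to $j$, it is an equality, so the times $h_1(u)$ are points of the links of this path and form a route. Thus
\begin{align}\label{eq:static}
U(0)=h_1(0),\qquad Z(0)=d_1(0).
\end{align}
Further, routes that end by time $0$ use link $e$ only up to time $\alpha_e$, and each $\alpha_e$ is a function of $x$. So $\mathcal{P}$ is a function of $x$.

\emph{Second exploration.} Let $d_2$ denote the distances for weights $y_e$, defined next, and let $h_2=s-d_2$. For $e=(u,v)$, the input is $\beta_e=h_2(v)$. Put $\delta=\beta_e-\alpha_e$. If $A^e(\beta_e)<\delta$, i.e., if the link has a point in $(\alpha_e,\beta_e]$, set $y_e=A^e(\beta_e)$. Otherwise, draw $y_e$ from $\pi^e$ conditioned on $[\delta,\infty)$, using an independent random variable $\xi_e$. If that set has $\pi^e$-measure zero, set $y_e=\delta$.

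Thus $y_e$ is a function of $\hat N^e$, $\xi_e$ and $\delta$. For deterministic inputs, let $\Gamma_e(\cdot|\alpha,\beta)$ be the resulting distribution of $(x_e,y_e)$. Its first marginal does not depend on the inputs. Its second marginal is $\pi^e$, since we have only resampled a $\pi^e$-distributed variable within $[\delta,\infty)$. If $\delta\leq0$, the outputs are independent. If $\delta>0$, the renewal property gives the Markov chain
\begin{align}
x_e\;-\;A^e(\alpha)\;-\;\min\{A^e(\beta),\delta\}\;-\;y_e,
\end{align}
so their maximal correlation is at most $\rho^e$.

Given $x$, the pairs $(\hat N^e,\xi_e)$ are independent, and the distribution of each depends only on $x_e$. The second exploration consults each pair once, with a value of $\delta$ determined by $x$ and its earlier outputs. Hence $(x,y)$ is generated as in Lemma~\ref{lem:wiring}. Define $\tilde Z=d_2(0)$. By that lemma, $y$ has the same distribution as $(w_e)$, so $\tilde Z$ has the distribution of $Z$, and $\mc(\mathcal{P},\tilde Z)\leq\mc(x,y)\leq\rho$.

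It remains to check that $h=\max\{h_1,h_2\}$ is a barrier for time $s$. We have $h(j)=s$. Consider $e=(u,v)$. If $N^e$ has no point in $(h_1(v),h(v)]$, the left side of (\ref{eq:barrier}) is $h_1(v)-w_e\leq h_1(u)$. Otherwise, $h(v)=h_2(v)$ and $y_e$ was not resampled, so the left side is $h_2(v)-y_e\leq h_2(u)$. Therefore $U(s)\leq\max\{-Z(0),s-\tilde Z\}$, which is (\ref{eq:coupling}). If $\tilde Z\geq Z(0)+s$, this gives $U(s)=U(0)$, i.e., $G>s$.
\end{Proof}

Equation (\ref{eq:static}) represents $Z$ as a shortest path length with independent equilibrium weights. That part of the proof is the argument of \cite{MM24}, with stationarity in place of the memoryless property. The new step is the resampling in the second exploration. Without it, the two outputs of a link would coincide at $\delta=0$, and their correlation would be $1$. It costs nothing, because a transmission that the first exploration has already accounted for cannot yield a fresher packet.

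\begin{theorem}\label{thm:main}
Consider any finite network with independent stationary renewal links and $\rho<1$. Let $m$ be a median of $Z$. For every $p\geq1$,
\begin{align}\label{eq:main}
\frac14\Big(\frac{1-\rho}{p+1}\Big)^{p+1}\E|Z-m|^p\leq\E[G^p]\leq2^p\,\E|Z-m|^p.
\end{align}
Moreover,
\begin{align}\label{eq:var}
\frac{(1-\rho)^3}{108}\Var[Z]\leq\E[G^2]\leq4\Var[Z].
\end{align}
Infinite values are allowed, and the upper bounds also hold when $\rho=1$.
\end{theorem}

\begin{Proof}
Given $(D,L)$, the variable $G$ is uniform on $[0,L]$, and $Z$ is uniform on an interval of length $L$. For every real $c$,
\begin{align}
\E|Z-c|^p\geq\frac{\E[(L/2)^p]}{p+1}=2^{-p}\,\E[G^p].
\end{align}
This gives both upper bounds.

For the lower bound, let $\Phi=1-S$, and fix $a$ and $s>0$. Put $u=\Phi(a)S(a+s)$ and $v=\Phi(a+s)-\Phi(a)$, so that $\Phi(a+s)S(a)=u+v$. Applying Theorem~\ref{thm:coupling} to two indicator functions,
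\begin{align}\label{eq:indicators}
\PP(G>s)&\geq\PP(Z\leq a,\;\tilde Z>a+s)\nonumber\\
&\geq u-\rho\sqrt{u(u+v)}\nonumber\\
&\geq(1-\rho)u-\rho v/2.
\end{align}
Let $\eta=(1-\rho)/(p+1)$ and $s=\eta x$, with $x>0$. First take $a=m+(1-\eta)x$, for which $u\geq S(m+x)/2$. Then take $a=m-x$, for which $u\geq\Phi(m-x)/2$. We get
\begin{align}
2\PP(G>\eta x)&\geq S(m+x)-\rho S(m+(1-\eta)x),\\
2\PP(G>\eta x)&\geq\Phi(m-x)-\rho\Phi(m-(1-\eta)x).
\end{align}
With $Q(x)=\PP(|Z-m|>x)$, their sum is
\begin{align}
4\PP(G>\eta x)\geq Q(x)-\rho Q((1-\eta)x).
\end{align}
Multiplying by $px^{p-1}$ and integrating over $[0,T]$ gives
\begin{align}
\frac{4\E[G^p]}{\eta^p}\geq\Big(1-\frac{\rho}{(1-\eta)^p}\Big)\int_0^Tpx^{p-1}Q(x)\,dx.
\end{align}
Since $(1-\eta)^p\geq1-p\eta=\rho+\eta$, the factor in parentheses is at least $\eta/(\rho+\eta)\geq\eta$. Letting $T\to\infty$ proves (\ref{eq:main}). For (\ref{eq:var}), take $p=2$ and use $\E|Z-m|^2\geq\Var[Z]$.
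\end{Proof}

To express this in versions, tag a typical version, i.e., use the Palm distribution of the source with a renewal at time $0$. Consider the first moment at which the user holds this version or a later one. Let $K$ be the version number it then holds minus the tagged number. Thus $K=0$ if the tagged version is delivered. Otherwise $K$ consecutive versions, starting with the tagged one, are skipped.

\begin{corollary}\label{cor:skip}
In the setting of Theorem~\ref{thm:main}, let the source inter-update time have a finite squared coefficient of variation $c_s^2$. With $\sigma_1=\E|Z-m|$,
\begin{align}\label{eq:skip}
\frac{(1-\rho)^2}{16}\lambda_s\sigma_1-1\leq\E[K]\leq2\lambda_s\sigma_1+c_s^2.
\end{align}
If the source is Poisson and $\E[Z^2]<\infty$, then
\begin{align}\label{eq:skip2}
\frac{(1-\rho)^3}{108}\leq\frac{\E[K(K-1)]}{\Var[X]-\E[X]}\leq4.
\end{align}
\end{corollary}

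\begin{Proof}
Call a closed time interval \emph{minimal} if it contains all the times of some route and no proper closed subinterval does. The right endpoints of the minimal intervals are the fresh updates, and the left endpoints are the values of $U$. So $K$ is the number of source renewals in $(0,G']$, where $G'$ is the smallest non-negative left endpoint.

Reverse time and all links, and exchange the roles of $0$ and $j$. A stationary renewal process is reversible, so the link distributions and $\rho$ are unchanged. Routes correspond to routes. The distribution of $Z$ is unchanged too, since $\PP(Z\leq a)$ is the probability that a fixed interval of length $a$ contains a route. The variable $G'$ becomes the variable $H$ of the reversed network. Hence $G'$ satisfies (\ref{eq:main}) and (\ref{eq:var}).

The expected number of source renewals in $(0,g]$ lies between $\lambda_sg-1$ and $\lambda_sg+c_s^2$, by Wald's identity and Lorden's inequality \cite{Lorden70}. Since $G'$ is independent of the source, (\ref{eq:skip}) follows with $p=1$. For a Poisson source, $\E[K(K-1)]=\lambda_s^2\E[G'^2]$ and $\Var[X]-\E[X]=\lambda_s^2\Var[Z]$, which gives (\ref{eq:skip2}).
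\end{Proof}

\subsection{Network with Poisson Links}

When all links are Poisson, $\rho=0$ and $\tilde Z$ is independent of the past. This lets us count individual packets. Let $r(a)=\nu\{D\leq a\}$ be the rate of fresh updates that arrive with age at most $a$, and let $r$ be the rate of all fresh updates. Let $\Lambda$ be the total rate of the links entering $j$, and let $f^*=\sup_af_Z(a)$.

\begin{theorem}\label{thm:poisson}
On every finite network with independent Poisson links, the following hold.

(a) $\Var[Z]\leq\E[G^2]\leq4\Var[Z]$, and the constant in the lower bound cannot be improved.

(b) For every deadline $a\geq0$,
\begin{align}\label{eq:timely}
f_Z(a)\leq r(a)\leq\frac{f_Z(a)}{\PP(Z>a)}.
\end{align}
Further, $f^*\leq r\leq2\sqrt{\Lambda f^*}$.

(c) For every $s>0$ there is a copy $\tilde Z$ of $Z$, independent of $\mathcal{P}$, such that $\E|Z(s)-\tilde Z|\leq\Var[Z]/(2s)$.
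\end{theorem}

\begin{Proof}
(a) Let $Z'$ be an independent copy of $Z$. Theorem~\ref{thm:coupling} gives $\PP(G>s)\geq\PP(Z'-Z>s)$, so $\E[G^2]\geq\E[(Z'-Z)_+^2]=\Var[Z]$. The upper bound is in (\ref{eq:var}).

For sharpness, join $0$ to $j$ by a direct link of rate $\epsilon$, with backward recurrence time $A$, and also by a line of $n$ links of rate $n$. Let $Z_\ell$ and $H_\ell$ refer to the line alone. Then $Z=\min\{A,Z_\ell\}$. Also, $H=A$ if $A<Z_\ell$, and $H=H_\ell$ otherwise. By (\ref{eq:var}), $\E[H_\ell^2]\leq4/n$, so
\begin{align}
\E[G^2]=\E[H^2]\leq\epsilon\,\E[Z_\ell^3]/3+4/n.
\end{align}
As $n\to\infty$, the right side tends to $\epsilon/3$, while $\Var[Z]$ tends to $\Var[\min\{A,1\}]=\epsilon/3+O(\epsilon^2)$. Now let $\epsilon\to0$.

(b) The lower bounds follow from (\ref{eq:density}). Theorem~\ref{thm:coupling} gives $\PP(G>s|\mathcal{P})\geq S(Z+s)$ almost surely for each $s>0$. By right continuity, this holds for all $s\geq0$ simultaneously. Since $D+L=Z+G$, taking $s=a-Z$ when $Z\leq a$ gives
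\begin{align}
\PP(D+L>a\,|\,\mathcal{P})\geq S(a),
\end{align}
and this is trivial when $Z>a$. The event $\{H\leq h,D\leq a\}$ is determined by $\mathcal{P}$. Integrating over it and using (\ref{eq:palm}),
\begin{align}
\int_{\{D\leq a<D+L\}}&\min\{h,L\}\,d\nu\nonumber\\
&\geq S(a)\int_{\{D\leq a\}}\min\{h,L\}\,d\nu.
\end{align}
Divide by $h$ and let $h\downarrow0$. Monotone convergence gives $f_Z(a)\geq S(a)r(a)$.

A fresh update with $D>a$ occurs at a point $t$ of a link entering $j$ at which $Z(t-)>a$. Since Poisson arrivals see time averages \cite{BB03}, such points have rate $\Lambda S(a)$. Hence $r\leq f^*/S(a)+\Lambda S(a)$. As $0<f^*\leq r\leq\Lambda$ and $S$ is continuous, we may choose $a$ with $S(a)=\sqrt{f^*/\Lambda}$.

(c) Take $\tilde Z$ from Theorem~\ref{thm:coupling}. It has the same finite mean as $Z(s)$. By (\ref{eq:coupling}) and the inequality $(x-s)_+\leq x_+^2/(4s)$,
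\begin{align}
\E|Z(s)-\tilde Z|&=2\E[(\tilde Z-Z(s))_+]\nonumber\\
&\leq2\E[(\tilde Z-Z-s)_+]\leq\frac{\Var[Z]}{2s}.
\end{align}
This completes the proof.
\end{Proof}

For deadlines up to the median, (\ref{eq:timely}) determines the rate of timely fresh updates within a factor of two. For Poisson networks with bounded $\Lambda$, part (b) shows that the rate of fresh updates tends to zero if and only if the density of the age tends to zero uniformly. Part (c) shows that the memory of the age is on the scale of its standard deviation, even when packets spend far longer in the network.

\section{Examples}

By (\ref{eq:static}), the results above reduce the order of the wait to a static shortest path problem. In this section, the source distribution is fixed and has finite variance.

We first consider the tree networks of \cite{KU23}. Here $Z$ is a sum of independent equilibrium variables along the path to the user. If the third moments are finite,
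\begin{align}\label{eq:tree}
\Var[Z]=\sum_{e}\left(\frac{\E[(Y^e)^3]}{3\E[Y^e]}-\frac{\E[(Y^e)^2]^2}{4\E[Y^e]^2}\right),
\end{align}
where the sum is over that path. For $\rho<1$, Theorem~\ref{thm:main} shows that $\E[G^2]$ is additive over the links, up to constants that depend only on $\rho$.

Now let all $n$ links of the path use the constant interval $1$, the choice that minimizes the expected version age at this rate. Then $U(t+1)=U(t)+1$, so $G\leq1$, whereas (\ref{eq:tree}) gives $\Var[Z]=n/12$. Thus the assumption $\rho<1$ cannot simply be dropped. If the intervals are instead uniform on $[1-\epsilon,1+\epsilon]$, for any fixed $0<\epsilon\leq1$, then Lemma~\ref{lem:link} applies. The central limit theorem and (\ref{eq:tree}) give $\sigma_1=\Theta(\sqrt n)$, so $\E[G]$ and $\E[K]$ are both $\Theta(\sqrt n)$.

Next, we consider a fully connected network of $n$ nodes, one of which is the source, with Poisson links of rate $1/n$. As in \cite{Janson99}, $Z$ is distributed as $\sum_{k=1}^JE_k$, where $J$ is uniform on $\{1,\ldots,n-1\}$, $E_k$ is exponential with mean $\frac1k+\frac1{n-k}$, and all are independent. Then $\Var[Z|J]=O(1)$ and $\E[Z|J]=\log n+\log\frac{J}{n-J}+O(1)$, so $\Var[Z]=O(1)$. On average, the user lags by $\lambda_s\log n+O(1)$ versions, but waits only $O(1)$ time for a fresh update and has $\E[K]=O(1)$.

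Finally, we consider a square grid centered at the source, with links in both directions and the user at $(n,0)$. Let all links have one distribution that satisfies Lemma~\ref{lem:link} and has a finite fourth moment. Only one orientation of each edge affects Dijkstra's algorithm, so $Z$ is distributed as an undirected first passage time. As the grid grows with $n$ fixed, this time decreases to the passage time $T_n$ on $\mathbb{Z}^2$, and it converges in $L^2$. For independent, identically distributed continuous weights with a finite third moment, Newman and Piza \cite{NP95} prove $\Var[T_n]\geq c\log n$, and Damron, Hanson and Sosoe \cite{DHS15} prove $\Var[T_n]\leq Cn/\log n$. Hence, for $n\geq2$ and all grids that are large enough in terms of $n$,
\begin{align}
c'\log n\leq\E[G^2]\leq C'\frac{n}{\log n},
\end{align}
where $c',C'>0$ depend only on the link distribution. The extra paths of the grid make the mean square wait of smaller order than on a line, but they cannot keep it bounded.

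\end{document}
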